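# On the Order and the Region of Convergence in Optimizing the Satisfiability (SAT) Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The *UniSAT7* model encodes a CNF formula with $m$ variables as a polynomial $f=f_1+f_2$, where $f_1$ measures the clauses and $f_2$ penalizes non-Boolean values. Gu, Gu and Du proved a linear convergence ratio for coordinate descent on $f$ started sufficiently close to a solution. We prove that, for every formula with $m\ge2$, such convergence has order at least $2^{1/(m-1)}$ per step, and that this order is attained. If line searches stop at the first stationary point, "sufficiently close" can be replaced by $f<1$, and the constant 1 is optimal.

For random planted 3-CNF formulas, $\frac73m\ln m$ clauses is the sharp threshold for the planted solution to be the only critical point of $f$. Above it, with high probability, $O(\log m)$ sweeps of coordinate descent solve the formula from every initial point. With probability close to one, $f_1$ has no critical point of positive value in $[-1,1]^m$ already at a large constant clause-to-variable ratio. For each fixed clause length $l\ge4$ and all large ratios, both functions have local minima of positive value with high probability.

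**Keywords** satisfiability problem, coordinate descent, order of convergence, global convergence, planted formula

## 1 Introduction

The satisfiability (SAT) problem asks whether a formula in conjunctive normal form (CNF) has a satisfying assignment. We consider formulas with $m$ variables, $n$ clauses and at most $l$ literals in a clause.

One approach is to minimize a polynomial on the real space $E^m$. Gu, Gu and Du [1] analyzed this approach for the *UniSAT7* objective $f=f_1+f_2$. They showed that the Hessian of $f$ at a solution is positive definite. They deduced that, near a solution, steepest descent converges linearly and Newton's method quadratically. For Gauss–Southwell coordinate descent they obtained the ratio $1-a/(A(m-1))$, where $a$ and $A$ are the extreme eigenvalues of the Hessian. The neighborhood is not specified, and their iteration estimates assume that the limiting ratio holds from the first step.

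This paper improves both the rate and the region.

1. *Order.* For $m\ge2$, Gauss–Southwell or cyclic coordinate descent that converges to a solution does so with order at least $2^{1/(m-1)}$ per step. For every $m\ge2$ this is best possible (Theorems 8 and 9).
2. *Region.* With line searches that stop at the first stationary point, steepest descent and coordinate descent converge to a solution from every point with $f<1$. The constant 1 cannot be increased. In this region $O(l^3\log 2l+\log\log(1/\tau))$ sweeps over the coordinates give $f\le\tau$, independently of $m$ and $n$ (Theorems 5 and 6).
3. *Arbitrary initial points.* For random planted 3-CNF formulas, closeness is unnecessary above a sharp threshold of $\frac73m\ln m$ clauses, and $O(\log m)$ sweeps suffice with high probability (Theorem 13). Coordinate descent on $f_1$ succeeds from every point of $[-1,1]^m$ already at a large constant ratio $n/m$, with probability close to one. Our bound on the number of sweeps is then not polynomial (Theorem 14 and Corollary 16). For clause length at least four, local minima of positive value appear (Theorem 15).

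We do not improve the limiting ratio of steepest descent or the order of Newton's method.

Section 2 reviews earlier work, and Section 3 defines the model and the methods. Section 4 treats arbitrary formulas, and Section 5 treats planted formulas. Section 6 applies the results to the *SAT14.7* algorithm, and Section 7 concludes.

## 2 Previous Work

The related work falls into three classes.

- *Continuous formulations of SAT.* The *UniSAT* models are due to Gu [2], and [1] is the closest predecessor of this paper. FourierSAT [3] uses a multilinear objective. Zhang *et al.* [4] study squared objectives with the penalty $f_2$ and prove soundness and rounding results. For the multilinear objective, Karalias *et al.* [5] give sufficient conditions for projected gradient descent to reach value zero, and a guarantee with restarts for certain dense coloring instances. We know of no earlier superlinear rate for coordinate descent on *UniSAT7*, and of no global convergence theorem for it on planted formulas.

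- *Coordinate descent.* General theory gives linear rates under error bounds [6] or strong convexity [7]. The first half of Theorem 5 follows the error-bound pattern. It is classical that the local rate of a nonlinear Gauss–Seidel iteration is governed by its linearization [8], so a diagonal Hessian implies superlinear convergence of the cyclic method. Recurrences for the order of single-step iterations appear in [9]. What we add is that the *UniSAT7* Hessian is diagonal, together with the exact worst-case order and bounds independent of the size of the formula.

- *Planted formulas.* Koutsoupias and Papadimitriou [10] analyzed discrete greedy search on dense formulas. In the model with a fixed number of clauses, Bulatov and Skvortsov [11] showed that strictly improving local search has threshold $n/m=\frac76\ln m$. It fails at constant ratios. A spectral method [12] and Warning Propagation [13] succeed in polynomial time at large constant ratios, so we claim no new tractable class of formulas. Our use of supporting clauses, sparse small sets and small exceptional components follows [12–14].

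## 3 The *UniSAT7* Model and the Descent Methods

Let $F$ be a CNF formula whose clauses are nonempty and contain no variable twice. For a clause $C$, let $P(C)$ and $N(C)$ be the index sets of its unnegated and negated variables. Following [1], put

$$c_C(\mathbf y)=\prod_{j\in P(C)}(1-y_j)^2\prod_{j\in N(C)}(1+y_j)^2,$$

$$f_1=\sum_Cc_C,\qquad f_2=\sum_{j=1}^m(1-y_j^2)^2,\qquad f=f_1+f_2 .$$

The zeros of $f$ are the satisfying assignments in $\{-1,1\}^m$, with 1 for true. We call them *solutions*. *Rounding* replaces $y_j$ by 1 if $y_j\ge0$, and by $-1$ otherwise.

**Proposition 1** [1, proof of Theorem 1]**.** *If $c_C(\mathbf y)<1$ for every clause $C$, then rounding $\mathbf y$ gives a solution.*

*Proof.* Each $c_C$ has a factor smaller than 1, and the corresponding literal is true after rounding. □

We use the following terms. Arithmetic is exact throughout.

- A *line search* follows a descent direction to the first point where the directional derivative vanishes (Curry's rule [15]). It makes no move if that derivative is already zero.
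- An *exact step* on $j$ changes only $y_j$, does not increase the objective, and ends with the $j$th partial derivative equal to zero. A line search and a global minimization in $y_j$ are both exact steps.
- A *sweep* consists of one exact step on each coordinate, in any order. The *cyclic* method repeats sweeps in a fixed order.
- The *Gauss–Southwell* method always steps on a coordinate whose partial derivative is largest in absolute value.

The next fact is standard.

**Proposition 2.** *With line searches on $f$, the iterates of steepest descent and of the Gauss–Southwell method are bounded, and every limit point is a critical point.*

*Proof.* The initial sublevel set is compact because of $f_2$. Let $L$ be a Lipschitz constant of $\nabla f$ on its convex hull. A search along a unit direction of initial slope $-s$ travels at least $s/L$ and gains at least $s^2/(2L)$. Both methods have $s\ge\|\nabla f\|/\sqrt m$, so $\nabla f\to0$. □

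Given a solution $\mathbf y^*$, we negate variables so that $\mathbf y^*=(1,\dots,1)$. Then every $P(C)$ is nonempty. Put $a_j=1-y_j$ and $t_j=a_j^2(2-a_j)^2$. As a function of $a_j$,

$$f=A_ja_j^2+B_j(2-a_j)^2+t_j+\text{constant},$$

where $A_j,B_j\ge0$ depend only on the other coordinates. We write $E_j^+=A_ja_j^2$ and $E_j^-=B_j(2-a_j)^2$. These are the total values of the clauses with $j\in P(C)$ and with $j\in N(C)$, respectively. An exact step on $f$ ends with

$$A_ja_j+2a_j(2-a_j)(1-a_j)=B_j(2-a_j).\tag{1}$$

## 4 Convergence Orders

The main result of this section is that coordinate descent with line searches converges superlinearly from every point with $f<1$, with exact worst-case order $2^{1/(m-1)}$. We begin with the Hessian.

**Theorem 3.** *The Hessian of $f$ at a solution is diagonal, with entries*

$$h_j=8+2\sum_{C:\,P(C)=\{j\}}4^{|N(C)|}.$$

*Proof.* The lowest-degree term of $c_C$ in $\mathbf a$ is $4^{|N(C)|}\prod_{j\in P(C)}a_j^2$. It is quadratic only if $|P(C)|=1$. The lowest-degree term of $t_j$ is $4a_j^2$. □

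When $f(\mathbf y)<1$, no coordinate of $\mathbf y$ is zero. We then take $\mathbf y^*$ to be the rounding of $\mathbf y$, so that all $a_j<1$. A line search from such a point preserves all signs, because $f$ stays below 1 along its segment.

**Lemma 4.** *Suppose that $f(\mathbf y)<1$ and that (1) holds for $j$. Put $\rho_j=a_j/(2-a_j)$. Then*

$$0\le a_j<\tfrac16,\qquad a_j\le B_j,\qquad \rho_j\le f(\mathbf y)/11,$$

*and*

$$E_j^++0.9\,t_j\le\rho_jE_j^- .\tag{2}$$

*Proof.* Write $a=a_j$. If $a<0$, the left side of (1) is negative and the right side is not. Hence $0\le a<1$. By (1), $E_j^-\ge2a(2-a)^2(1-a)$, and so

$$1>f\ge E_j^-+t_j\ge a(2-a)^3.$$

The last function is unimodal on $[0,1]$ and is at least 1 at both $1/6$ and $1$. Thus $a<1/6$, and $\rho_j\le f/(2-a)^4\le f/11$. Equation (1) also gives $B_j\ge2a(1-a)\ge a$. Finally, multiplying (1) by $a$ gives

$$E_j^++\frac{2(1-a)}{2-a}\,t_j=\rho_jE_j^-,$$

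and the fraction is at least $10/11$. □

**Theorem 5.** *Start at a point with $f<1$ and perform sweeps whose steps preserve signs, for example by line searches. Let $\varphi_t$ be the value of $f$ after $t$ sweeps. For every $t\ge1$,*

$$\varphi_{t+1}\le\Big(1-\frac1{53l^3}\Big)\varphi_t,\qquad\text{and}\qquad \varphi_{t+1}\le\frac l2\,\varphi_t^2\quad\text{if }\varphi_t\le\frac1l .$$

*Hence the iterates converge to $\mathbf y^*$, and $\varphi_{t_0+s}\le2\cdot2^{-2^s}$ for all $s\ge0$, where $t_0=1+\lceil53l^3\ln l\rceil$.*

*Proof.* By Lemma 4, all $a_j$ lie in $[0,1/6)$ from the end of the first sweep onward. Consider a later sweep, with initial value $\varphi$ and final value $\varphi'$. We evaluate $E_j^\pm$ just after the step on $j$. Unless stated otherwise, other quantities refer to the end of the sweep.

*The linear bound.* Let $s_{C,j}$ be the absolute change of $\sqrt{c_C}$ in the step on $j$, and put $s_C=\sum_js_{C,j}$. The function $a^2(2-a)^2$ is convex on $[0,1/6]$. Hence the step on $j$ gains at least

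$$(A_j+B_j)(a_j^{\rm old}-a_j)^2=\sum_Cs_{C,j}^2,$$

with $A_j,B_j$ taken at that step. By the Cauchy–Schwarz inequality,

$$\sum_Cs_C^2\le l(\varphi-\varphi').\tag{3}$$

Throughout the sweep, $\sqrt{c_C}$ is within $s_C$ of its final value. So the value of $C$ always lies between $0.9c_C-9s_C^2$ and $1.1c_C+11s_C^2$.

Put $w_j=\min(l,1/a_j)$, with $w_j=l$ if $a_j=0$, and put $W_C=\sum_{j\in P(C)}w_j$. We claim that

$$\max(1,|N(C)|)\le W_C\le l^2 .$$

Only $W_C\ge|N(C)|$ needs proof, and it is clear if some $j\in P(C)$ has $w_j=l$. Otherwise $c_C<1$ gives $\prod_{j\in P(C)}w_j>(11/6)^{|N(C)|}$. Since $w\ge e\ln w$, we get $W_C\ge e\ln(11/6)\,|N(C)|\ge|N(C)|$.

Multiply (2) by $w_j$ and sum over $j$. Since $w_j\ge1$ and $w_j\rho_j\le0.55$,

$$\sum_CW_C(0.9c_C-9s_C^2)+0.9f_2\le0.55\sum_CW_C(1.1c_C+11s_C^2).$$

With (3), this gives $0.295\,\varphi'\le15.05\,l^3(\varphi-\varphi')$. Thus $\varphi'\le52l^3(\varphi-\varphi')$, which implies the first bound.

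*The quadratic bound.* Let $l\varphi\le1$. A step on $j\in N(C)$ multiplies the value of $C$ by at most

$$(1-a_j^{\rm old}/2)^{-2}\le\exp(12a_j^{\rm old}/11).$$

The term $f_2$ gives $\sum_j(a_j^{\rm old})^2\le(6/11)^2\varphi$. Hence all steps on $N(C)$ together multiply the value by at most $\exp(\frac{72}{121}\sqrt{l\varphi})<2$.

At any time, therefore, the value of $C$ is at most twice its value just after the latest step on $P(C)$. Before the first such step it is at most twice its initial value. With $S=\sum_jE_j^+$, it follows that

$$f_1\le2S,\qquad \sum_jE_j^-\le2l(\varphi+S).$$

Put $Q=S+0.9f_2$. Summing (2) and using $\rho_j\le\varphi/11$ gives $Q\le\frac2{11}l\varphi(\varphi+Q)$. So $Q\le\frac29l\varphi^2$, and $\varphi'\le2Q\le\frac12l\varphi^2$.

The linear bound gives $\varphi_{t_0}\le1/l$. After that, each sweep replaces $l\varphi/2$ by at most its square. □

**Theorem 6.** *Every critical point of $f$ with $f<1$ is a solution. From every point with $f<1$, steepest descent and the Gauss–Southwell method with line searches converge to the rounding of that point. Both statements fail for some formulas if $f<1$ is replaced by $f\le1$.*

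*Proof.* At a critical point, staying still is a valid sweep, so Theorem 5 forces $f=0$. The two methods preserve signs and keep $f$ below 1. By Proposition 2, their only possible limit point is $\mathbf y^*$. For $F=x_1\vee x_2$, the point $(1,0)$ is critical and has $f=1$. □

We measure order in the root sense (compare [8]).

**Definition 7.** *A sequence $r_k\ge0$ converges to zero with order at least $p>1$ if $\limsup r_k^{1/p^k}<1$. The order is exactly $p$ if also $\liminf r_k^{1/p^k}>0$.*

**Theorem 8.** *Let $m\ge2$. Suppose that $\{\mathbf y_k\}$ is generated by exact steps of the Gauss–Southwell or the cyclic method on $f$ and converges to a solution. (It does so if line searches are used and $f(\mathbf y_0)<1$.) Then there is a constant $K$, depending on $F$, such that*

$$f(\mathbf y_{k+m-1})\le Kf(\mathbf y_k)^2\quad\text{for all large }k.$$

*In particular, $f(\mathbf y_k)\to0$ with order at least $2^{1/(m-1)}$.*

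*Proof.* Let $\epsilon_k=\max_j|a_j|$ at $\mathbf y_k$. Every clause with $j\in N(C)$ has an unnegated variable different from $j$. Hence, for large $k$, Lemma 4 shows that a step on $j$ ends with

$$0\le a_j\le B_j\le K_1\max_{i\ne j}a_i^2 .\tag{4}$$

In particular, $\epsilon_k$ is eventually nonincreasing. By Theorem 3, $\partial f/\partial a_j=h_ja_j+O(\epsilon_k^2)$. So the coordinate chosen by the Gauss–Southwell rule has $|a_j|\ge\epsilon_k/K_2$ for a constant $K_2\ge1$.

Fix a large $k$, and call $j$ *small* if $|a_j|\le K_1\epsilon_k^2$. By (4), the coordinate changed in the step leading to $\mathbf y_k$ is small. Every later step also leaves its coordinate small.

If none of the next $m-1$ steps selects a small coordinate, then all coordinates are small after these steps. If the Gauss–Southwell rule selects a small coordinate, then the largest error is already at most $K_1K_2\epsilon_k^2$. The cyclic rule visits all the other $m-1$ coordinates. In every case,

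$$\epsilon_{k+m-1}\le K_1K_2\epsilon_k^2 .$$

By Theorem 3, $f(\mathbf y_k)$ lies between two positive constant multiples of $\epsilon_k^2$. This proves the inequality. Iterating it and using the monotonicity of $f(\mathbf y_k)$ gives the order. □

**Theorem 9.** *For every $m\ge2$ there is a 2-CNF formula with initial points, arbitrarily close to a solution, from which both methods with line searches have order exactly $p=2^{1/(m-1)}$.*

*Proof.* Take the clauses $\bar x_j\vee x_{j+1}$, with indices modulo $m$. Then $A_j=(2-a_{j-1})^2$, $B_j=a_{j+1}^2$ and $h_j=16$. When all errors lie in $[0,1/6)$, equation (1) gives

$$e^{-2}a_{j+1}^2\le a_j\le a_{j+1}^2 .$$

Start from $a_j=z_j=\exp(-Lp^j)$, $1\le j\le m$, with $L$ large. Run the cyclic method in the order $1,\dots,m$. Step $k$ replaces an error $z_k$ by an error $z_{k+m}$, while the next coordinate has error $z_{k+1}$. Put $\lambda_k=p^{-k}\ln(1/z_k)$. Since $p^{m-1}=2$,

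$$0\le\lambda_{k+m}-\lambda_{k+1}\le2p^{-k-m}.$$

Thus $L\le\lambda_k\le L+2/(p-1)$ for all $k$. For large $L$ this implies $z_{k+1}\le z_k/2$.

Before step $k$ the errors are $z_k,\dots,z_{k+m-1}$, and $\partial f/\partial a_j=16a_j+O(z_k^2)$. The Gauss–Southwell rule therefore makes the same choices as the cyclic rule. Finally, $f(\mathbf y_k)=\Theta(z_{k+1}^2)$, so the order is exactly $p$. □

## 5 Global Convergence on Planted Formulas

In the *planted model*, an assignment $\mathbf y^*$ is fixed. Each clause with exactly $l$ literals that $\mathbf y^*$ satisfies is included independently with probability $d/m^{l-1}\le1$. We again take $\mathbf y^*=(1,\dots,1)$. The parameter $d$ may depend on $m$, and "with high probability" refers to $m\to\infty$. Except in (P1) and Theorem 15, $l=3$, so the expected number of clauses is asymptotic to $7dm/6$.

For $\mathbf y$ in the cube $[-1,1]^m$, put

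$$u_j=a_j/2\in[0,1],\qquad g_C=\frac{c_C}{64}=\prod_{j\in P(C)}u_j^2\prod_{j\in N(C)}(1-u_j)^2,\qquad g=\sum_Cg_C .$$

Put also $\alpha_j=A_j/16$, $\beta_j=B_j/16$, and

$$G_j=\frac12\frac{\partial g}{\partial u_j}=\alpha_ju_j-\beta_j(1-u_j).$$

An exact step on $f_1$ ends with $G_j=0$. An exact step on $f$ ends with $|y_j|\le1$, since otherwise the partial derivative has the sign of $y_j$. It then satisfies

$$G_j=-\tfrac14u_j(1-u_j)(1-2u_j).\tag{5}$$

In both cases $|G_j|\le1$.

Let $\deg_j$ be the number of clauses containing variable $j$, so that $\alpha_j+\beta_j\le\deg_j$. Let $\sigma_j$ be the number of clauses with $P(C)=\{j\}$. Define the *weight*

$$\omega_j=\mathbf 1[\sigma_j<d/4]+\lfloor\deg_j/(30d)\rfloor .$$

A *cluster* is a nonempty set of clauses that is connected through shared variables. Its weight is the total weight of its variables. It is *cyclic* if, for some $r\ge2$, it contains distinct clauses $C_1,\dots,C_r$ and distinct variables $j_1,\dots,j_r$ such that $j_i$ and $j_{i+1}$ occur in $C_i$, with indices modulo $r$.

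For $\xi\in[0,1]^{2m}$ indexed by the literals, let $|\xi|$ be the sum of its entries and $|\xi|_-$ the sum over negated literals. Let $\Lambda(\xi^1,\dots,\xi^l)$ be the sum of $\prod_i\xi^i_{Q_i}$ over all orderings $(Q_1,\dots,Q_l)$ of all clauses of $F$.

**Lemma 10.** *Fix $l\ge3$ and $\kappa,\gamma\in(0,1)$, and let $d$ exceed a sufficiently large constant. With high probability:*

**(P1)** *For all $\xi^1,\dots,\xi^l\in[0,1]^{2m}$,*

$$\Big|\Lambda(\xi^1,\dots,\xi^l)-\frac d{m^{l-1}}\Big(\prod_i|\xi^i|-\prod_i|\xi^i|_-\Big)\Big|\le\kappa dm .$$

*For $l=3$, with high probability:*

**(P2)** *For every set $S$ of at most $(\gamma/100)^2m$ variables, at most $\gamma d|S|/9$ clauses have two or more variables in $S$.*

*For $l=3$, with probability at least $1-e^{-d/240}-o(1)$:*

**(P3)** *Every cluster of $k$ clauses has weight at most $(120k\ln d+80\ln m)/d$. If it is cyclic, its weight is at most $(120k\ln d)/d$.*

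*Proof.* See the Appendix. □

Let $\mu_+$ and $\mu_-$ be the averages of $u_j^2$ and of $(1-u_j)^2$. Put $\bar\alpha=(\mu_++\mu_-)^2\ge1/4$ and $\bar\beta=\bar\alpha-\mu_-^2$. Property (P1) implies

$$n\le2dm,\qquad \Big|g-\frac{dm}6\big((\mu_++\mu_-)^3-\mu_-^3\big)\Big|\le\kappa dm,\tag{6}$$

and it implies that each of the sums

$$\sum_j\Big|\alpha_j-\frac{d\bar\alpha}2\Big|,\quad\sum_j\Big|\beta_j-\frac{d\bar\beta}2\Big|,\quad\sum_j\Big|\sigma_j-\frac d2\Big|,\quad\sum_j\Big|\deg_j-\frac{7d}2\Big|\tag{7}$$

is at most $\kappa dm$.

To see this, let $\zeta$ have entries $u_j^2$ at $x_j$ and $(1-u_j)^2$ at $\bar x_j$. Then $6n=\Lambda(\mathbf 1,\mathbf 1,\mathbf 1)$ and $6g=\Lambda(\zeta,\zeta,\zeta)$. If $\xi$ indicates the unnegated literals of a set $S$, then $\Lambda(\xi,\zeta,\zeta)=2\sum_{j\in S}\alpha_j$. Apply (P1) to the set where $\alpha_j>d\bar\alpha/2$ and to its complement. For $\beta_j$ use negated literals. For $\sigma_j$ note that $\sigma_j=\alpha_j$ at $\mathbf u=0$. For $\deg_j$ use $\Lambda(\xi,\mathbf 1,\mathbf 1)$, where $\xi$ indicates all literals of $S$.

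The next lemma is the place where $l=3$ is essential.

**Lemma 11.** *Assume (P1). Every point of the cube satisfies $\sum_ju_j^2\le24(g/d+\kappa m)$. If $\sum_j|G_j|\le\kappa dm$, then $\sum_ju_j=O(\kappa m)$ and $g=O(\kappa dm)$, with absolute constants.*

*Proof.* The first statement follows from (6) and $(\mu_++\mu_-)^3-\mu_-^3\ge\mu_+/4$.

For the second, put $v=\bar\beta/(\bar\alpha+\bar\beta)\in[0,1/2]$. By (7), the average of $|\bar\alpha u_j-\bar\beta(1-u_j)|$ is at most $6\kappa$. So the average of $|u_j-v|$ is at most $24\kappa$. Hence $\mu_+=v^2+O(\kappa)$ and $\mu_-=(1-v)^2+O(\kappa)$. Substituting in $\bar\alpha v-\bar\beta(1-v)=0$ gives

$$(1-v)^5-(1-2v)\big(v^2+(1-v)^2\big)^2=O(\kappa).$$

With $q=v/(1-v)\in[0,1]$, the left side equals

$$v(1-v)^4(1-2q+2q^2-q^3+q^4).$$

This is at least $3v/128$, because $1-2q+2q^2\ge1/2$ and $q^3-q^4\le1/8$. Thus $v=O(\kappa)$ and $\sum_ju_j=O(\kappa m)$. Finally, $g\le\sum_j\deg_ju_j^2=O(\kappa dm)$ by (7). □

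Given $\theta\in(0,1/4]$, put $\delta=(\theta/200)^2$ and $\gamma=\theta\delta/8$. We take $\kappa$ sufficiently small in terms of $\theta$, and then $d$ sufficiently large. Call $j$ *regular* if $\sigma_j\ge\theta d$ and $\deg_j<30d$. At a point of the cube, let $W=\{j:u_j>\delta\}$. Call $j$ *exposed* if at least $\gamma d$ of its clauses contain a variable of $W\setminus\{j\}$.

**Lemma 12.** *If $j$ is regular and not exposed, then $\alpha_j\ge\theta d/2$. If in addition $G_j\le1$, then $u_j\le\delta$.*

*Proof.* The clauses counted by $\sigma_j$ give $\alpha_j\ge(\theta-\gamma)d(1-\delta)^4\ge\theta d/2$. Each clause with $j\in N(C)$ has an unnegated variable, so $\beta_j\le\gamma d+30d\delta^2$. Hence

$$u_j\le\frac{\beta_j+1}{\alpha_j}\le\frac2\theta\Big(\gamma+30\delta^2+\frac1d\Big)\le\delta .\qquad\square$$

We also need to control the gradient at the end of a sweep in the cube. Let $s_{C,i}$ now denote the absolute change of $\sqrt{g_C}$ in the step on $i$, and put

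$$D=\sum_{C,i}s_{C,i}^2=\sum_i(\alpha_i+\beta_i)(u_i^{\rm old}-u_i^{\rm new})^2,$$

with $\alpha_i,\beta_i$ taken at that step. A clause on the variables $j,i,h$ contributes $\pm q_jq_i^2q_h^2$ to $G_j$, where each $q$ is the corresponding $u$ or $1-u$. The step on $i$ changes this contribution by at most $2s_{C,i}$. Therefore

$$|G_j(\text{end of sweep})-G_j(\text{after the step on }j)|\le2\sum_{C\ni j}\ \sum_{i\in C,\ i\ne j}s_{C,i}.\tag{8}$$

**Theorem 13.** *Let $l=3$ and fix $\varepsilon>0$.*

*(a) If $d\ge(2+\varepsilon)\ln m$, then with high probability the following statements hold.*

- *The only critical point of $f$ is $\mathbf y^*$.*
- *Steepest descent and the Gauss–Southwell method with line searches on $f$ converge to $\mathbf y^*$ from every point of $E^m$.*
- *Every sequence of sweeps on $f$, from every point of $E^m$, converges to $\mathbf y^*$. For $0<\tau<1/e$ it reaches $f\le\tau$ in $O_\varepsilon(\log m+\log\log(1/\tau))$ sweeps. The same holds for sweeps on $f_1$ within the cube.*

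*(b) If $d\le(2-\varepsilon)\ln m$, then with high probability $f$ has a critical point of value 1.*

*Proof.* (a) Chernoff's bounds give

$$\Pr[\sigma_j<\theta d]\le\exp\Big(-d\Big(\frac12-\theta\ln\frac e{2\theta}-o(1)\Big)\Big),\qquad\Pr[\deg_j\ge30d]\le e^{-d}.$$

For small $\theta=\theta(\varepsilon)$, both are $o(1/m)$. We may thus assume that all variables are regular and that (P1) and (P2) hold. After one sweep the point is in the cube. We follow the later sweeps through three phases.

*Phase 1: $W$ becomes small.* A step from $u_j$ to $u_j'$ lowers $g$ by

$$(\alpha_j+\beta_j)(u_j-u_j')^2+2G_j(u_j-u_j'),$$

where $G_j$ is taken after the step. So $D$ exceeds the decrease of $g$ over the sweep by at most $2m$. Since $0\le g\le2dm$, one of the next $T=\lceil1000/\kappa^2\rceil$ sweeps has $D\le2dm/T+2m$. At its end, (8) and the Cauchy–Schwarz inequality give

$$\sum_j|G_j|\le m+4\sqrt{3nD}\le\kappa dm .$$

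Lemma 11 gives $g=O(\kappa dm)$. The objective never increases and $f_2\le m$ in the cube, so $g=O(\kappa dm)$ from then on. By the first part of Lemma 11, $|W|=O(\kappa m/\delta^2)\le\frac12(\gamma/100)^2m$ from then on.

*Phase 2: $W$ disappears.* Let $W$ and $W'$ be the sets before and after a later sweep. By Lemma 12, each $j\in W'$ was exposed at its step. Hence at least $\gamma d$ of its clauses contain another variable of $W\cup W'$. By (P2),

$$\gamma d|W'|\le3\cdot\gamma d\,|W\cup W'|/9 .$$

Thus $|W'|\le|W|/2$. After $O(\log m)$ sweeps $W$ is empty, and it stays empty.

*Phase 3: the errors are squared.* Now every step ends with $G_j\le0$, by (5). Hence

$$u_j\le\beta_j/\alpha_j\le(60/\theta)\max_{i\ne j}u_i^2 .$$

The quantity $(60/\theta)\max_iu_i$ is at most $1/2$, and each sweep replaces it by at most its square. Since $f\le64(n+m)\max_iu_i^2$ and $n\le2m^3$, the statement on sweeps follows.

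Staying at a critical point is a valid sequence of sweeps, so $\mathbf y^*$ is the only critical point. Proposition 2 gives the remaining statement.

(b) The numbers $\sigma_j$ are independent, and each is zero with probability at least $m^{-1+\varepsilon/2-o(1)}$. So with high probability some $\sigma_j=0$. Set $y_j=0$ and all other coordinates to 1. Every clause function then has a vanishing squared factor, so $f_1=0$ and $\nabla f_1=0$. Also $f_2=1$ and $\nabla f_2=0$. □

The critical point in (b) is caused by $f_2$. Without that term, a constant $d$ is enough. The proof follows a chain of clauses that balance one another at a supposed critical point. Such a chain can close up only by passing through more exceptional variables than (P3) allows.

**Theorem 14.** *Let $l=3$ and $d\ge d_0$, where $d_0$ is an absolute constant. Put*

$$\Delta=\max_j\deg_j,\qquad M=8m^{222/d},\qquad\eta=\tfrac12(41\Delta)^{-M}.$$

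*With probability at least $1-e^{-d/240}-o(1)$, the following hold for all $\mathbf y\in[-1,1]^m$.*

*(a) If $\nabla f_1(\mathbf y)=0$, then $f_1(\mathbf y)=0$.*

*(b) If $\max_j|G_j|\le\eta$, then rounding $\mathbf y$ gives a solution.*

*Proof.* Take $\theta=1/4$. Then $\delta=800^{-2}$, and $j$ is regular exactly when $\omega_j=0$. Assume (P1)–(P3), and suppose that $\mathbf y$ violates (a) or (b).

In case (a), put $\eta'=0$ and choose a clause $C_0$ with $g_{C_0}>0$. In case (b), put $\eta'=\eta$ and use Proposition 1 to choose $C_0$ with $g_{C_0}\ge1/64$. In both cases all $|G_j|\le\eta'\le1$.

*The exceptional set.* Let $U$ consist of the variables that are irregular or exposed. Lemma 12 gives $W\subseteq U$, and Lemma 11 gives $|W|=O(\kappa m/\delta)$. By (7), at most $5\kappa m$ variables are irregular. The number of exposed variables is at most

$$\frac2{\gamma d}\sum_{i\in W}\deg_i\le\frac{7|W|+2\kappa m}\gamma .$$

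Hence $|U|\le(\gamma/100)^2m$ for small $\kappa$.

Join two variables of $U$ when they share a clause, and let $S$ be a union of components of this graph. A regular variable of $S$ is exposed, so at least $\gamma d$ of its clauses contain another variable of $S$. By (P2), at most $|S|/3$ variables of $S$ are regular. Therefore

$$|S|\le2\sum_{j\in S}\omega_j .\tag{9}$$

*The chain.* Call $C$ *active* if $g_C>0$ and $g_C\ge2\eta'$. The clause $C_0$ is active. For an active clause $C$, let $j$ be the least element of $P(C)$. Since $\alpha_ju_j\ge\alpha_ju_j^2\ge g_C$,

$$\beta_j(1-u_j)\ge\alpha_ju_j-\eta'\ge\alpha_ju_j/2>0 .$$

In particular, $1-u_j\ge g_C/(2\deg_j)$. Let $C'$ have the largest value among the clauses in which $j$ is negated, with ties broken by a fixed order. Then

$$g_{C'}\ge\frac{\beta_j(1-u_j)^2}{\deg_j}\ge\frac{\alpha_ju_j(1-u_j)}{2\deg_j}\ge\frac{g_C^2}{4\deg_j^2}.$$

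If $j\notin U$, then $\alpha_j\ge d/8$, $\deg_j<30d$ and $g_C\le u_j^2\le\delta^2$. The middle estimate then gives

$$g_{C'}\ge u_j/800\ge u_j^{3/2}\ge g_C^{3/4}.$$

Put $v(C)=1+\ln(1/g_C)\ge1$. These estimates imply

$$v(C')\le\tfrac45v(C)\qquad\text{if }j\notin U,\tag{10}$$

$$v(C')\le2v(C)+2\ln(2\deg_j)\le4\deg_j\,v(C)\qquad\text{always}.\tag{11}$$

Repeat the passage $C\to j\to C'$ from $C_0$ for as long as the current clause is active. Each term of this chain determines the next.

*Length of a segment.* Consider a segment from $C$ to $\tilde C$ that passes through $r$ distinct variables, $b$ of them in $U$. Let $S$ be the union of the components of $U$ containing these $b$ variables, and put $w=\sum_{j\in S}\omega_j$. By (9), $b\le|S|\le2w$. Since $\ln(4\deg_j)\le\ln(120d)+\omega_j$, inequalities (10) and (11) give

$$\ln\frac{v(\tilde C)}{v(C)}\le-\frac{r-b}5+b\ln(120d)+w .$$

For large $d$, therefore,

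$$r\le5\ln\frac{v(C)}{v(\tilde C)}+20w\ln d .\tag{12}$$

Add to the clauses of the segment at most $|S|\le2w$ clauses that connect each component of $S$. The result is a cluster of weight at least $w$.

*The chain cannot be infinite.* An infinite chain is eventually periodic. A minimal period has $\tilde C=C$, distinct clauses and distinct variables. It has $r\ge2$, since no clause contains a variable with both signs. By (12), $w\ge1$, and the cluster is cyclic with at most $22w\ln d$ clauses. Then (P3) gives $w\le2640\,w(\ln d)^2/d$, which is false for large $d$.

In case (a) the chain is infinite, since every $g_{C'}$ is positive. This proves (a).

*The chain cannot stop in case (b).* Suppose that it ends at an inactive clause $\tilde C$. Its variables are distinct, since a repetition would make it periodic. We have $v(C_0)<6$ and $v(\tilde C)\ge1$. By (12), the cluster of the whole chain has at most $10+22w\ln d$ clauses. For large $d$, (P3) gives

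$$w\le\frac12+\frac w2+\frac{80\ln m}d,\qquad\text{so}\qquad b\le2w\le2+\frac{320\ln m}d .$$

By (10) and (11), the quantity $v+2\ln(2\Delta)$ at most doubles at a variable of $U$, and does not increase at other variables. Hence

$$v(\tilde C)\le2^b\big(6+2\ln(2\Delta)\big)\le2^{b+1}\ln(41\Delta)\le M\ln(41\Delta).$$

Thus $g_{\tilde C}\ge2\eta$, so $\tilde C$ is active. This contradiction proves (b). □

**Theorem 15.** *For each fixed $l\ge4$ there is a constant $d_l$ with the following property. If $d\ge d_l$, then with high probability both $f_1$ and $f$ have a local minimum in $E^m$ that lies in the cube and has value $\Omega(n)$.*

*Proof.* Property (P1) gives $n=O(dm)$. Since $f_2\le m$ in the cube, it also shows that both $f_1/4^l$ and $f/4^l$ equal

$$\frac{dm}{l!}\big((\mu_++\mu_-)^l-\mu_-^l\big)+O(\kappa dm)$$

uniformly on the cube, for large $d$.

If the $u_j$ have average $v$, then $\mu_+\ge v^2$ and $\mu_-\ge(1-v)^2$. The expression in parentheses is nondecreasing in both arguments. It is therefore at least

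$$\chi(v)=\big(v^2+(1-v)^2\big)^l-(1-v)^{2l},$$

with equality when all $u_j=v$. With $q=v/(1-v)$,

$$\chi'(v)=2l(1-v)^{2l-1}\big(1-(1-q)(1+q^2)^{l-1}\big).$$

Thus $\chi'(1/2)>0$. Also $\chi'(2/5)<0$, because $\frac13(13/9)^3=2197/2187>1$. So the minimum of $\chi$ on $[2/5,1/2]$ is positive and smaller than both endpoint values.

Minimize either objective over the part of the cube where $2/5\le v\le1/2$. For small $\kappa$, a minimizer has $2/5<v<1/2$ and value $\Omega(dm)$. It is a local minimum relative to the cube. Projection onto the cube is continuous and increases neither objective, so it is also a local minimum in $E^m$. □

## 6 The *SAT14.7* Algorithm on Planted Formulas

The *SAT14.7* algorithm [1] performs cyclic sweeps on $f_1$ until $f_1<1$, and then rounds. It restarts whenever a sweep brings no decrease. Its step is

$$u_j\leftarrow\beta_j/(\alpha_j+\beta_j),$$

where we leave $u_j$ unchanged if the denominator is zero. This is minimization in $y_j$ and needs no knowledge of $\mathbf y^*$. The run time estimate in [1] assumes that the algorithm is never trapped. For planted 3-CNF formulas this assumption can now be removed.

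**Corollary 16.** *Let $l=3$ and $d\ge d_0$, and put $N=n(41\Delta)^{2M+2}$. With probability at least $1-e^{-d/240}-o(1)$, the following hold for every initial point in $[-1,1]^m$.*

*(a) SAT14.7 finds a solution without restarting.*

*(b) A point whose rounding is a solution is reached within $N$ sweeps on $f_1$. Such a point is also reached within $N$ Gauss–Southwell steps on $f_1$.*

*If $d\ge(2+\varepsilon)\ln m$ for a fixed $\varepsilon>0$, then with high probability SAT14.7 uses $O_\varepsilon(n\log m)$ arithmetic operations from every point of the cube.*

*Proof.* A sweep on $f_1$ lowers $g$ by exactly $D$. By (8), it ends with $\max_j|G_j|\le4\Delta\sqrt D$.

If a sweep brings no decrease, it ends at a critical point, where $f_1=0$ by Theorem 14(a). So no restart occurs while $f_1\ge1$. Along an infinite run we would have $D\to0$. Every limit point of the ends of the sweeps would be critical, and $f_1$ would tend to zero. This proves (a).

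Since $0\le g\le n$, at most $16n\Delta^2/\eta^2\le N-1$ sweeps can end with $\max_j|G_j|>\eta$. A Gauss–Southwell step from a point with $\max_j|G_j|>\eta$ lowers $g$ by $G_j^2/(\alpha_j+\beta_j)\ge\eta^2/\Delta$, so there are at most $N-1$ such steps. Theorem 14(b) now gives (b).

The last statement follows from Theorem 13, since a sweep takes $O(n)$ operations. □

Applying (P3) to single clauses gives $\Delta=O(d+\log m)$. For $d=\varepsilon\ln m$ with any fixed $\varepsilon>0$, we therefore have $N=m(\log m)^{O_\varepsilon(1)}$. For $d=223\ln m/\ln\ln m$ we still have $N=m^{1+o(1)}$. By comparison, the threshold for discrete local search in [11] corresponds to $d=\ln m$. For constant $d$ our bound is only $\exp(m^{O(1/d)})$.

## 7 Conclusion

Coordinate descent on the *UniSAT7* objective has exact worst-case order $2^{1/(m-1)}$ at a solution. With line searches that stop at the first stationary point, it converges throughout the region $f<1$, and no larger level works for all formulas. On random planted 3-CNF formulas, the initial point is unrestricted for $f$ above the threshold $\frac73m\ln m$. For $f_1$, with probability close to one, every point of the cube works already at a large constant ratio. We leave open whether polynomially many sweeps suffice in that last case.

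## References

[1] Gu J, Gu Q P, Du D Z. On optimizing the satisfiability (SAT) problem. *J. Comput. Sci. & Technol.*, 1999, 14(1): 1–17.

[2] Gu J. Global optimization for satisfiability (SAT) problem. *IEEE Trans. Knowledge and Data Engineering*, 1994, 6(3): 361–381.

[3] Kyrillidis A, Shrivastava A, Vardi M Y, Zhang Z. FourierSAT: A Fourier expansion-based algebraic framework for solving hybrid Boolean constraints. In *Proceedings of AAAI*, 2020.

[4] Zhang Z, Wu Fung S, Kyrillidis A, Osher S, Vardi M Y. Thinking out of the box: Hybrid SAT solving by unconstrained continuous optimization. arXiv:2506.00674, 2025.

[5] Karalias N, Peltonen S, Kostin N, Jegelka S. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804, 2026.

[6] Luo Z Q, Tseng P. Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research*, 1993, 46: 157–178.

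[7] Nutini J, Schmidt M, Laradji I, Friedlander M, Koepke H. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *Proceedings of ICML*, 2015.

[8] Ortega J M, Rheinboldt W C. Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, 1970.

[9] Alefeld G, Herzberger J. On the convergence speed of some algorithms for the simultaneous approximation of polynomial roots. *SIAM J. Numerical Analysis*, 1974, 11: 237–243.

[10] Koutsoupias E, Papadimitriou C H. On the greedy algorithm for satisfiability. *Information Processing Letters*, 1992, 43: 53–55.

[11] Bulatov A A, Skvortsov E S. Phase transition for Local Search on planted SAT. arXiv:0811.2546, 2008.

[12] Flaxman A. A spectral technique for random satisfiable 3CNF formulas. In *Proceedings of SODA*, 2003.

[13] Feige U, Mossel E, Vilenchik D. Complete convergence of message passing algorithms for some satisfiability problems. *Theory of Computing*, 2013, 9(19): 617–651.

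[14] Alon N, Kahale N. A spectral technique for coloring random 3-colorable graphs. *SIAM J. Computing*, 1997, 26(6): 1733–1748.

[15] Curry H B. The method of steepest descent for non-linear minimization problems. *Quarterly of Applied Mathematics*, 1944, 2: 258–261.

## Appendix. The Proof of Lemma 10

**(P1).** The expression inside the absolute value is linear in each $\xi^i$. It therefore suffices to consider the $2^{2lm}$ choices of zero-one vectors.

For a fixed choice, $\Lambda$ is a sum of independent variables in $[0,l!]$, with mean at most $2^ldm$. The mean differs from the stated main term by $O(d)$, the contribution of tuples with a repeated variable. By Bernstein's inequality, $\Lambda$ deviates from its mean by more than $\kappa dm/2$ with probability at most $2\exp(-c_l\kappa^2dm)$, where $c_l>0$ depends only on $l$. For large $d$, the union bound gives $o(1)$.

**(P2).** For $|S|=s$, the number of clauses with at least two variables in $S$ is binomial with mean at most $4ds^2/m$. If $s\le(\gamma/100)^2m$ and $d$ is large, it exceeds $\gamma ds/9$ with probability at most

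$$\Big(\frac{36es}{\gamma m}\Big)^{\gamma ds/9}\le\Big(\frac sm\Big)^{\gamma ds/18}\le\Big(\frac sm\Big)^{3s}.$$

There are at most $(em/s)^s$ sets of size $s$. The sum of $(es^2/m^2)^s$ over $1\le s\le(\gamma/100)^2m$ is $o(1)$.

**(P3).** We first count the possible clusters with $k$ clauses. List the clauses in breadth-first order, attaching each new clause to one of the at most $3k$ variable positions in earlier clauses. These positions form a nondecreasing sequence, so they can be chosen in at most $2^{4k}$ ways. The first clause has at most $8m^3$ choices, and each later one has at most $8m^2$. The expected number of clusters of size $k$ in $F$ is therefore at most $m(128d)^k$.

For a cyclic cluster, list the $r\le k$ clauses of a cycle first. They have at most $(8m^2)^r$ choices. So the expected number of cyclic clusters of size $k$ is at most $k(128d)^k$.

Now condition on the presence of a fixed cluster of size $k$, and let $w>0$. Its at most $3k$ variables have at most $8^k$ subsets. If its weight is at least $w$, then one of these subsets $Y$ has one of the following properties.

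- *$|Y|\ge w/2$, and $\sigma_j<d/4$ for all $j\in Y$.* The $\sigma_j$ are independent and have mean at least $0.49d$ for large $m$. The conditioning can only increase them. By Chernoff's bound, the probability is at most $e^{-d|Y|/20}\le e^{-dw/40}$.

- *$\sum_{j\in Y}\deg_j\ge30d\max(|Y|,w/2)$.* Let $Z$ count the clauses outside the cluster that meet $Y$. Then $Z\ge10d\max(|Y|,w/2)-k$. The variable $Z$ is binomial with mean at most $3.5d|Y|$, so $\mathbb E e^Z\le e^{6.1d|Y|}$. By Markov's inequality, the probability is at most $e^{k-dw}$.

The conditional probability of weight at least $w$ is thus at most $30^ke^{-dw/40}$. For large $d$, the expected number of clusters of size $k$ and weight at least $w$ is at most $md^{2k}e^{-dw/40}$. For cyclic clusters it is at most $kd^{2k}e^{-dw/40}$.

In the first bound, take $w=(120k\ln d+80\ln m)/d$. The sum over $k$ is at most $1/m$.

Weights are integers, so a cyclic cluster that violates (P3) has weight at least $w=\max(1,(120k\ln d)/d)$. For this $w$ we have $e^{-dw/40}\le e^{-d/240}d^{-5k/2}$. The sum of the second bound over $k$ is at most

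$$e^{-d/240}\sum_{k\ge1}kd^{-k/2}\le e^{-d/240}.\qquad\square$$
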